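\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\ad}{\texttt{alldifferent}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\lU}{\mathsf{U}}
\newcommand{\lV}{\mathsf{V}}
\newcommand{\lO}{\mathsf{O}}
\newcommand{\Lower}{\textup{\textsc{Lower}}}
\newcommand{\Signed}{\textup{\textsc{Signed}}}
\newcommand{\Bounded}{\textup{\textsc{Bounded}}}
\newcommand{\para}[1]{\medskip\noindent\emph{#1}}

\title{Linear inequalities in presence of overlapping \ad{} constraints: two dichotomies and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A linear inequality can be filtered more strongly when some of its variables must be pairwise distinct. For overlapping \ad{} constraints, Bankovi\'c's algorithm bounds the linear expression by keeping one bound per variable and cutting the constraints into disjoint parts. We determine for which overlaps the exact minimum can be computed instead. An overlap is described by its \emph{pattern}, a graph on the classes of variables with equal conflicts. With positive coefficients and lower bounds only, the problem is polynomial if every component of the pattern is a single vertex or a complete bipartite graph. This covers any two constraints. For every other pattern it is strongly NP-hard, and so it is hard for three constraints. With two-sided bounds, or with coefficients of both signs, it is strongly NP-hard for every pattern with an edge, and so already for two constraints. Nevertheless, with one bound per variable, arbitrary signs and a fixed number of constraints, a fraction $1-\varepsilon$ of the best possible improvement over the standard bound can be obtained in polynomial time for every fixed $\varepsilon>0$.
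\end{abstract}

\section{Introduction}

Many finite-domain models combine linear constraints with \ad{} constraints. A solver filters an inequality $e\le c$, where $e\equiv a_1x_1+\dots+a_nx_n$, by computing lower bounds on $e$ and on its subexpressions. The standard bound puts every variable at the cheaper end of its domain, even if this gives equal values to variables that must differ.

Bankovi\'c \cite{Ban} showed how to do better. If all coefficients are positive and one \ad{} constraint covers all variables, a greedy algorithm finds the exact minimum of $e$ subject to the lower bounds of the variables. The general case is reduced to this one by three simplifications: the second bound of each variable is ignored, positive and negative terms are treated separately, and overlapping constraints are cut into disjoint parts. The last step can lose almost all of the possible improvement.

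\begin{exa}\label{ex:intro}
Let $e\equiv x_0+r\cdot(x_1+\dots+x_r)$, where $x_0\ge1$ and $x_t\ge t$ for $1\le t\le r$. Impose
\[
\mathtt{alldifferent}(x_0,x_1,x_3,x_5,\dots)\quad\text{and}\quad
\mathtt{alldifferent}(x_0,x_2,x_4,x_6,\dots).
\]
However these constraints are cut into disjoint parts, $x_0$ can take the value $1$ or $2$ while all other variables stay at their minimums. The standard bound is thus improved by at most $1$. If both constraints are respected, either some $x_t$ with $t\ge1$ leaves its minimum or $x_0\ge r+1$. The exact minimum exceeds the standard bound by $r$.
\end{exa}

In this paper we ask when such simplifications are necessary, and we answer the question for every fixed way in which the constraints can overlap. Variables with the same conflicts form a class, and the conflicts between classes form a graph that we call the \emph{pattern}. The complexity of deciding whether the exact minimum is at most $c$ is as follows (Theorem~\ref{thm:main}). Here ``one bound'' means the bound at the cheaper end of each domain, and ``hard'' means strongly NP-complete.

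\begin{center}\small
\begin{tabular}{|p{6.3cm}|c|c|c|}
\hline
 & one bound, & one bound, & two bounds,\\
\textbf{Pattern} & all $a_i>0$ & both signs & all $a_i>0$\\
\hline
no edges (disjoint constraints) & polynomial & polynomial & polynomial\\
\hline
some edge, and every component with an edge is complete bipartite & polynomial & hard & hard\\
\hline
any other pattern & hard & hard & hard\\
\hline
\end{tabular}
\end{center}

The first row is known. The second row contains two overlapping constraints, and the third contains a chain of three. Our algorithm for the second row also admits certain upper bounds. In particular, it enforces bound consistency on $x_1+\dots+x_n\le c$ together with any two \ad{} constraints on these variables (Theorem~\ref{thm:exact}). For the first two columns we also show that hardness concerns only exact values: for any fixed number of constraints, the improvement over the standard bound has a polynomial-time approximation scheme (Theorem~\ref{thm:ptas}).

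These results also determine the complexity of minimizing total weighted completion time for unit tasks with release dates on $m$ dedicated processors. That problem is polynomial for $m=2$ and strongly NP-hard for $m\ge3$ (Section~\ref{sec:related}).

\section{Background}

An \emph{instance} consists of an expression $e\equiv a_1x_1+\dots+a_nx_n$ with nonzero integer coefficients, a nonempty integer interval $[l_i,u_i]$ as the domain of each $x_i$, and a set of \ad{} constraints on these variables. As in \cite{Ban}, variables outside $e$ are dropped from the constraints. The \emph{anchor} of $x_i$ is $b_i=l_i$ if $a_i>0$, and $b_i=u_i$ if $a_i<0$. The anchor is finite, while the other bound may be infinite.

A tuple $\dd=(d_1,\dots,d_n)$ is \emph{admissible} if it respects the domains and all \ad{} constraints. The standard lower bound on $e$ is $\min(e)=\sum_i a_ib_i$. The \emph{cost} of $\dd$ is
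\[
e[\dd]-\min(e)=\sum_i|a_i|\cdot|d_i-b_i|.
\]
We write $\opt(e)$ for the least $e[\dd]$ over admissible tuples, or $\infty$ if there are none. The least cost $\Gamma=\opt(e)-\min(e)$ is the \emph{gain}. It is the largest amount by which the standard bound can be raised. A value $d$ of $x_i$ is \emph{supported} if some admissible tuple has $d_i=d$ and $e[\dd]\le c$. The conjunction of all the constraints is \emph{bound consistent} if both ends of every domain are supported.

Two vertices of a graph are \emph{twins} if they have the same closed neighbourhood. A \emph{pattern} is a finite graph $H$ without twins. An instance \emph{has pattern $H$} if its variables are distributed into possibly empty \emph{classes}, one per vertex, so that two variables must differ exactly when their classes are equal or adjacent. Excluding twins loses nothing, since twin classes can be merged. Variables that occur in no \ad{} constraint can be set to their anchors and removed, after which $m$ constraints give at most $2^m-1$ classes. Two constraints give the three-vertex path $P_3$, with the shared variables in the middle.

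We consider three versions of the question whether $\opt(e)\le c$, for instances with pattern $H$:
\begin{itemize}
\item $\Lower(H)$: all coefficients are positive and all domains are $[l_i,\infty)$;
\item $\Signed(H)$: the domain is $[l_i,\infty)$ if $a_i>0$, and $(-\infty,u_i]$ if $a_i<0$;
\item $\Bounded(H)$: all domains are finite intervals.
\end{itemize}
The first two use the same domain information as \cite{Ban}. The third must be decided by any algorithm that enforces bound consistency. A problem is \emph{strongly} NP-complete if it remains NP-complete when all numbers are written in unary.

\begin{lem}\label{lem:norm}
Every optimal tuple satisfies $|d_i-b_i|<n$ for all $i$. In polynomial time, an instance can be split into subinstances whose gains add up to its gain, so that a subinstance with $n'$ variables has its domains cut to one interval of at most $2n'$ values containing its anchors.
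\end{lem}

\begin{proof}
Let $[s,t]$ be a maximal interval of values used by an optimal tuple. A variable with its value in $[s,t]$ has its anchor there too, since otherwise moving it to the unused value $s-1$ or $t+1$ would reduce the cost. This proves the first claim.

Call an interval \emph{dense} if the number of variables anchored in it is at least its size. We have just seen that $[s,t]$ is dense. The union of all dense intervals can be found by examining all pairs of anchors. For each maximal interval of this union, take the variables anchored in it and cut their domains to it. No optimal tuple is lost, and different subinstances share no values. A minimal cover of such an interval by dense intervals covers each value at most twice, so the interval has at most $2n'$ values.
\end{proof}

In the algorithms we may therefore assume, after a translation, that all domains lie in $[1,T]$ with $T\le2n$. We call such an instance \emph{normalized}.

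\section{Linear constraints and overlapping \ad{}}

We first describe the greedy algorithm for one class in a form that can be used for several classes at once. We then present two algorithms built on it and prove their correctness.

\subsection{Greedy algorithm}\label{sec:greedy}

Consider pairwise distinct variables with positive coefficients, and suppose that only the values in a set $S\subseteq[1,T]$ are \emph{offered} to them. The greedy algorithm performs steps $t=1,\dots,T$. The \emph{candidates} at step $t$ are the unassigned variables with $l_i\le t$. If $t\in S$ and there is a candidate, then $t$ is assigned to a candidate with the greatest coefficient, and among those to one with the smallest upper bound. The remaining candidates \emph{wait after step $t$}. Apart from the set $S$ and the rule for ties, this is the algorithm of \cite{Ban}.

Let $0=w_0<w_1<\dots<w_L$ be numbers that include all the coefficients. \emph{Level $k$} consists of the variables with $a_i\ge w_k$. For $0\le t\le T$, let $Y(t)=|S\cap[1,t]|$ and let $A_k(t)$ be the number of variables of level $k$ with $l_i\le t$. Define
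\begin{equation}\label{eq:IQ}
I_k(t)=\max_{0\le s\le t}\bigl(Y(s)-A_k(s)\bigr),\qquad Q_k(t)=A_k(t)-Y(t)+I_k(t).
\end{equation}
Lemma~\ref{lem:greedy} will show that $Q_k(t)$ counts the waiting variables of level $k$, and that the greedy assignment, if complete, has cost
\begin{equation}\label{eq:cost}
\sum_{t=1}^T\sum_{k=1}^L(w_k-w_{k-1})\,Q_k(t).
\end{equation}

\subsection{Filtering algorithms}

It remains to decide which values are offered to which classes. We do this exactly for complete bipartite patterns and approximately for all fixed patterns.

\subsubsection{Simple case}

Call an instance \emph{agreeable} if all coefficients are positive and any two variables of the same class satisfy
\begin{equation}\label{eq:agree}
a_i>a_j\quad\Longrightarrow\quad u_i\le u_j\ \text{ or }\ u_j<l_i.
\end{equation}
Instances of $\Lower$ are agreeable. So are instances with arbitrary intervals and one positive coefficient per class. Normalization preserves this property.

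Let the instance be agreeable and normalized, and let the pattern be complete bipartite, with a left and a right side, one of which may be empty. No value can be used on both sides, while classes on the same side do not interact. So we offer one set of values to all left classes and its complement to all right classes. Let the unknown $y_t$ count the values in $[1,t]$ offered to the left. Put $Y^\tau(t)=y_t$ for a left class $\tau$, and $Y^\tau(t)=t-y_t$ for a right class.

Define $w^\tau_k$ and $A^\tau_k$ from the distinct coefficients of class $\tau$. Let $C^\tau(s,t)$ be the number of its variables whose domains lie in $[s,t]$. The algorithm solves the following linear program, where $z^\tau_{k,t}$ stands for $I_k(t)$:
\begin{align}
\text{minimize}\quad&\sum_{\tau,k}\sum_{t=1}^T(w^\tau_k-w^\tau_{k-1})\bigl(A^\tau_k(t)-Y^\tau(t)+z^\tau_{k,t}\bigr)\label{lp:obj}\\
\text{subject to}\quad&y_0=0,\qquad 0\le y_t-y_{t-1}\le1,\label{lp:y}\\
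&z^\tau_{k,0}=0,\qquad z^\tau_{k,t}\ge z^\tau_{k,t-1},\qquad z^\tau_{k,t}\ge Y^\tau(t)-A^\tau_k(t),\label{lp:z}\\
&Y^\tau(t)-Y^\tau(s-1)\ge C^\tau(s,t),\label{lp:hall}
\end{align}
for all $\tau$, $k$ and $1\le s\le t\le T$. If we change the sign of $z^\tau_{k,t}$ for the right classes, every inequality bounds the difference of two unknowns by an integer. The program is therefore totally unimodular, and its dual is an uncapacitated minimum-cost flow problem.

\para{Complexity.} There are at most $n$ pairs $(\tau,k)$. In \eqref{lp:hall} we need only the strongest inequality for each side and each pair $(s,t)$. The network thus has $O(n^2)$ nodes and arcs, and Orlin's algorithm \cite{Orl} solves it in strongly polynomial time.

\para{Consistency level.} Solving the program with one variable fixed or removed tells us exactly which values are supported. The details are in Theorem~\ref{thm:exact}. An instance with positive coefficients that is not agreeable can still be filtered soundly by dropping its upper bounds.

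\subsubsection{General case}

Now take a normalized instance of $\Signed$ with $K$ classes and an arbitrary pattern. Let $1/\varepsilon\ge2$ be an integer. Split each class into a positive and a negative \emph{group}, according to the signs of the coefficients. Two groups \emph{conflict} if they come from the same class or from adjacent classes. For a negative group, we use the notation of Section~\ref{sec:greedy} after replacing $a_i$ by $|a_i|$ and reflecting the values by $t\mapsto T+1-t$.

If the anchors form an admissible tuple, the gain is zero. Otherwise we try each $a^*\in\{|a_1|,\dots,|a_n|\}$ as the largest absolute coefficient of a variable that leaves its anchor. For all groups we use
\[
w_k=\frac{\varepsilon a^*}{n^2}(1+\varepsilon)^{k-1}\qquad(1\le k\le L),
\]
where $L=O(\varepsilon^{-1}\log(n/\varepsilon))$ is the least index with $w_L\ge4n^2a^*$. Each $|a_i|$ is \emph{rounded} to the least $w_k\ge|a_i|$, or to $w_L$ if there is none.

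A dynamic program that stored all the numbers $I_k(t)$ would have $n^{O(L)}$ states per group, which is only quasi-polynomial. We store upper estimates $J_k$ instead, chosen so that a level takes a constant number of bits on average. A \emph{state} of a group at time $t$ is an integer vector $(Y,J_1,\dots,J_L)$ with $0\le Y,J_1\le T$ and $J_k\ge Y-A_k(t)$ for all $k$, for which there are powers of two $g_1,\dots,g_L\in[1,n+1]$ such that, for $1\le k<L$,
\begin{equation}\label{eq:state}
g_{k+1}\ge g_k/2,\qquad g_{k+1}\mid J_{k+1},\qquad
\bigl|J_{k+1}-J_k-A_k(t)+A_{k+1}(t)\bigr|<4g_{k+1}.
\end{equation}

A \emph{trace} is a sequence of states for $t=0,\dots,T$ with three properties. It starts with the zero vector. At each step $Y$ grows by $0$ or $1$ and no $J_k$ decreases. At the end, $A_1(T)-Y(T)+J_1(T)=0$. The \emph{set} of the trace consists of the steps at which $Y$ grows. The \emph{cost} of the trace is \eqref{eq:cost}, with $Q_k(t)$ replaced by $A_k(t)-Y(t)+J_k(t)$.

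The algorithm finds one trace per group, of least total cost, such that conflicting groups have disjoint sets after the reflection is undone. This is a shortest path problem with layers $t=0,\dots,T$. A node of layer $t$ holds a state at time $t$ for each positive group and a state at time $T-t$ for each negative group. The arcs between layers $t-1$ and $t$ decide which groups are offered the value $t$. Hence every condition involves only one layer or two consecutive layers. Finally, the algorithm runs the greedy algorithm with rounded coefficients on each set, and returns the best tuple found over all $a^*$.

\para{Complexity.} The sequence $k+\log_2g_k$ is nondecreasing, has length $L$ and takes integer values in $[1,L+\log_2(n+1)]$. So there are at most $4^L(n+1)$ choices for $g_1,\dots,g_L$. Given these and $J_k$, condition \eqref{eq:state} leaves at most eight choices for $J_{k+1}$. A group thus has at most $(T+1)^2(n+1)32^L=(n/\varepsilon)^{O(1/\varepsilon)}$ states at each time, and this argument also lists them. The layered graph has size $(n/\varepsilon)^{O(K/\varepsilon)}$.

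\subsubsection{Algorithm correctness}

We begin with a single class.

\begin{lem}\label{lem:greedy}
In the setting of Section~\ref{sec:greedy}:
\begin{enumerate}
\item[(i)] $I_k(t)$ is the number of values in $S\cap[1,t]$ that the greedy algorithm does not give to level $k$, and $Q_k(t)$ is the number of variables of level $k$ that wait after step $t$.
\item[(ii)] The variables can be given distinct values $d_i\in S$ with $d_i\ge l_i$ if and only if $Q_1(T)=0$. In that case the greedy assignment has the least cost among such assignments, and its cost is \eqref{eq:cost}.
\item[(iii)] Suppose that \eqref{eq:agree} holds and that every interval contains at least as many offered values as there are variables whose domains lie in it. Then the greedy algorithm gives every variable a value from its domain.
\end{enumerate}
\end{lem}

\begin{proof}
Take any partial assignment of distinct values $d_i\in S$ with $d_i\ge l_i$. Let $\tilde I_k(t)$ count the offered values up to $t$ that are not given to level $k$. The number of variables of level $k$ that wait after $t$ is $A_k(t)-Y(t)+\tilde I_k(t)\ge0$. Since $\tilde I_k$ is nondecreasing, $\tilde I_k(t)\ge I_k(t)$. In the greedy assignment, $\tilde I_k$ grows at step $t$ only if no variable of level $k$ waits after that step, and then $\tilde I_k(t)=Y(t)-A_k(t)$. By induction on $t$, the greedy assignment has $\tilde I_k=I_k$. This proves (i).

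It also shows that the greedy assignment minimizes the number of waiting variables for all $k$ and $t$ at once. An assigned variable waits after exactly $d_i-l_i$ steps, and $a_i$ is the sum of $w_k-w_{k-1}$ over the levels that contain it. This gives (ii).

For (iii), suppose that $t$ is the first step after which a variable $x_j$ with $u_j=t$ waits. At each step $t'\le t$, every candidate has $t'$ in its domain. By \eqref{eq:agree} and the rule for ties, a chosen candidate then has the smallest upper bound. Let $s-1$ be the last step in $[0,t-1]$ after which no variable with upper bound at most $t$ waits. Each offered value in $[s,t]$ goes to a variable with upper bound at most $t$. Neither these variables nor $x_j$ wait after step $s-1$, so their lower bounds are at least $s$. Thus more variables have their domains in $[s,t]$ than there are offered values in it, a contradiction.
\end{proof}

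The next theorem covers the simple case. The pattern may be part of the input.

\begin{thm}\label{thm:exact}
Let an agreeable instance have a pattern whose components are single vertices or complete bipartite graphs. Then $\opt(e)$ and the sets of supported values can be computed in polynomial time. In particular, for finite domains, bound consistency on the conjunction of $e\le c$ and all the \ad{} constraints can be enforced in polynomial time.
\end{thm}

\begin{proof}
Components are independent, so for computing the gain we consider one component and normalize it. Given an admissible tuple, offer to the left side the values that it uses there, and put $z^\tau_{k,t}=I^\tau_k(t)$. This satisfies \eqref{lp:y}--\eqref{lp:hall}. By Lemma~\ref{lem:greedy}(ii), the objective is at most the cost of the tuple.

Conversely, suppose that the program is feasible. Its objective is nonnegative, so by total unimodularity it has an integral optimum. There $y$ describes a set of offered values, and \eqref{lp:z} gives $z^\tau_{k,t}\ge I^\tau_k(t)$. By \eqref{lp:hall} and Lemma~\ref{lem:greedy}(ii),(iii), the greedy algorithm applied to every class yields an admissible tuple whose cost is at most \eqref{lp:obj}. Hence the program computes the gain.

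To filter $x_i$, let $R=\bigcup_{j\ne i}[l_j,l_j+n-1]$. For each of the at most $n^2$ values $d\in R\cap[l_i,u_i]$, replace the domain of $x_i$ by $\{d\}$. The gain of this instance does not depend on $a_i$. We may therefore compute it after raising $a_i$ to the largest coefficient, which makes the instance agreeable. This decides whether $d$ is supported.

Now let $d\in[l_i,u_i]\setminus R$, and let $e_{x_i}$ denote the instance without $x_i$. By Lemma~\ref{lem:norm}, its optimal tuples do not use $d$. So $d$ is supported exactly when $a_id+\opt(e_{x_i})\le c$, which settles all these values at once. Since a supporting tuple consists of supported values, shrinking every domain to its least and greatest supported value gives bound consistency.
\end{proof}

For the general case we must show that the few states allowed by \eqref{eq:state} suffice. The error at a level is charged to the lighter variables that are waiting. Such a variable can receive a value only at a step at which the true counter of that level grows. For this reason the errors do not accumulate.

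\begin{lem}\label{lem:trace}
Suppose that the greedy algorithm, run on a set $S$ with rounded coefficients, assigns all variables of a group at cost $\gamma$. Then the group has a trace with set $S$ and cost at most $\gamma/(1-\varepsilon)$.
\end{lem}

\begin{proof}
Let $q_k(t)$ be the number of variables with rounded coefficient exactly $w_k$ that wait after step $t$. Then $\gamma=\sum_{t,k}w_kq_k(t)$. Put
\[
\Phi_k(t)=\sum_{h<k}2^{h-k}q_h(t),
\]
so that $\Phi_1=0$, $\Phi_{k+1}=(\Phi_k+q_k)/2$ and $0\le\Phi_k\le n$.

The sum $I_k+\Phi_k$ is nondecreasing in $t$. Indeed, $\Phi_k$ can decrease only when a value is assigned to a variable outside level $k$. It then decreases by at most $1/2$, while $I_k$ grows by $1$ by Lemma~\ref{lem:greedy}(i).

Let $g_k(t)$ be the largest power of two not exceeding $1+\Phi_k(t)$. Let $\rho_k(t)$ be the least multiple of $g_k(t)$ that is at least $I_k(t)$, and put $J_k(t)=\max_{s\le t}\rho_k(s)$. For $s\le t$ we have $\rho_k(s)\le I_k(s)+\Phi_k(s)\le I_k(t)+\Phi_k(t)$. Hence
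\begin{equation}\label{eq:sandwich}
I_k(t)\le J_k(t)\le I_k(t)+\Phi_k(t).
\end{equation}
In particular $J_1=I_1$. All the requirements for a trace are now immediate except \eqref{eq:state}.

The first condition of \eqref{eq:state} follows from $1+\Phi_{k+1}\ge(1+\Phi_k)/2$. For the second, let $J_k(t)=\rho_k(s)$. If $g_k(s)\ge g_k(t)$, then $g_k(t)$ divides $\rho_k(s)$. Otherwise $\rho_k(t)$ is a multiple of $g_k(s)$ and is at least $I_k(s)$. So $\rho_k(t)\ge\rho_k(s)$, and $J_k(t)=\rho_k(t)$ is again a multiple of $g_k(t)$. For the third condition, $Q_k-Q_{k+1}=q_k$ and \eqref{eq:IQ} give $I_{k+1}-I_k-A_k+A_{k+1}=-q_k$. By \eqref{eq:sandwich},
\[
-2\Phi_{k+1}=-q_k-\Phi_k\ \le\ J_{k+1}-J_k-A_k+A_{k+1}\ \le\ \Phi_{k+1},
\]
and $\Phi_{k+1}<2g_{k+1}$.

Finally, by \eqref{eq:sandwich}, the cost of the trace exceeds $\gamma$ by at most
\[
\sum_{t,k}(w_k-w_{k-1})\Phi_k(t)\le\sum_{t,h}w_hq_h(t)\sum_{k>h}\varepsilon(1+\varepsilon)^{k-h-1}2^{h-k}\le\frac{\varepsilon}{1-\varepsilon}\,\gamma.\qedhere
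\]
\end{proof}

\begin{thm}\label{thm:ptas}
Let an instance of $\Signed$ with $K$ classes and $0<\varepsilon\le1/2$ be given. In time $(n/\varepsilon)^{O(K/\varepsilon)}$ times a polynomial in the input size, one can find an admissible tuple of cost $\gamma\le(1+\varepsilon)\Gamma$. Consequently, $\min(e)+\gamma/(1+\varepsilon)$ is a lower bound on $\opt(e)$ that exceeds $\min(e)$ by at least $(1-\varepsilon)\Gamma$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:norm} it suffices to treat a normalized instance with $\Gamma>0$. We prove the ratio $1+6\varepsilon$ for integral $1/\varepsilon$, and the theorem follows by decreasing $\varepsilon$.

In every trace, $J_k$ is nondecreasing and at least $Y-A_k$, so $J_k\ge I_k$. By Lemma~\ref{lem:greedy}, the greedy algorithm assigns the whole group, at a rounded cost no greater than the cost of the trace. Thus every tuple produced by the algorithm is admissible.

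Fix an optimal tuple and consider the correct guess $a^*$ for it. By Lemma~\ref{lem:norm}, $\sum_i|d_i-b_i|<n^2$, so $a^*\le\Gamma<n^2a^*$. The rounded cost of this tuple is at most $(1+\varepsilon)\Gamma+n^2w_1\le(1+2\varepsilon)\Gamma$. Offer to each group the values that it uses in this tuple. By Lemmas \ref{lem:greedy}(ii) and \ref{lem:trace}, the shortest path has cost at most
\[
\frac{1+2\varepsilon}{1-\varepsilon}\,\Gamma\le(1+6\varepsilon)\Gamma\le4\Gamma<w_L.
\]
In the resulting tuple, all variables with rounded coefficient $w_L$ therefore stay at their anchors. All other coefficients were rounded upwards, so the true cost is at most $(1+6\varepsilon)\Gamma$.
\end{proof}

The number of classes cannot be left unbounded. Given a graph on $\nu$ vertices, take a variable with coefficient $1$ and minimum $1$ for each vertex, and a disequality for each edge. Add $r$ variables with coefficient $r$ and minimums $4,\dots,r+3$, each different from all other variables. The gain is at most $2\nu$ if the graph is $3$-colourable, and at least $r$ otherwise. So for unrestricted patterns no constant factor is achievable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

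\section{Hardness results}

Without upper bounds every instance has admissible tuples, so a reduction has to express all its conditions through the coefficients. We first show that the coefficients can impose counting conditions on a word. We then encode satisfiability by such conditions.

\subsection{Four patterns}

We use the following patterns on the vertices $1,2,\dots$ Their maximal independent sets are called \emph{letters} and are denoted by $\lU$, $\lV$ and $\lO$. Classes $1$ and $4$ are called \emph{relays}.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$H$ & edges & $\lU$ & $\lV$ & $\lO$ & $F_1$ & $F_4$ & $\beta_1,\beta_2,\dots$\\
\hline
$P_3$ & $13,23$ & $\{1,2\}$ & -- & $\{3\}$ & $\{2\}$ & -- & $1,1,2$\\
$P_4$ & $12,23,34$ & $\{2,4\}$ & $\{1,3\}$ & $\{1,4\}$ & $\{3\}$ & $\{2\}$ & $1,1,1,1$\\
wheel & $13,14,23,24,15,25,35,45$ & $\{1,2\}$ & $\{3,4\}$ & $\{5\}$ & $\{2\}$ & $\{3\}$ & $1,1,1,1,2$\\
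dart & $13,23,15,25,35,45$ & $\{1,2,4\}$ & $\{5\}$ & $\{3,4\}$ & $\{2,4\}$ & $\{3\}$ & $1,1,2,1,3$\\
\hline
\end{tabular}
\end{center}

A class \emph{watches} a letter if it belongs to that letter only, or to all letters except that one. The following facts can be read from the table. For $P_3$, everything about class $4$ and the letter $\lV$ is to be omitted, here and below.
\begin{enumerate}
\item[(F1)] Classes $1$ and $2$ watch $\lU$, and class $4$ watches $\lV$.
\item[(F2)] For a relay $\tau$, the only letter that contains $F_\tau$ is $F_\tau\cup\{\tau\}$, and $\tau\notin F_\tau$.
\item[(F3)] All letters have the same total weight $\beta^*$ under the weights $\beta_\tau\in\{1,2,3\}$. Relays have weight $1$.
\end{enumerate}

\subsection{Word problems}

A \emph{word problem} has positions $1,\dots,N$ and a nonempty set $\Lambda_j$ of allowed letters for each position $j$. For each class it has a partition of the positions into \emph{blocks}, and each block $B$ has an integer \emph{demand} between $0$ and $|B|$. A \emph{solution} is a word $\lambda_1\dots\lambda_N$ with $\lambda_j\in\Lambda_j$ such that, for every block $B$ of every class $\tau$, the number of $j\in B$ with $\tau\in\lambda_j$ equals the demand of $B$. If $\tau$ watches a letter, its demands prescribe how often that letter occurs in its blocks.

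A \emph{drawing} of a partition gives each block $B$ an affine function $\ell_B$ with integer coefficients and nonzero slope. The \emph{range} $R_B$ is $[\min B,\infty)$ if the slope is negative, and $(-\infty,\max B]$ if it is positive. We require
\begin{equation}\label{eq:draw}
\ell_B(j)>\ell_{B'}(j)\qquad\text{whenever }B'\ne B\text{ and }j\in B\cap R_{B'}.
\end{equation}
A partition is \emph{noncrossing} if there are no $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one block and $j_2,j_4$ in another.

\begin{lem}\label{lem:draw}
A noncrossing partition has a drawing with negative slopes and coefficients of size $O(N^2)$, computable in polynomial time.
\end{lem}

\begin{proof}
Write $\langle B\rangle=[\min B,\max B]$ and put
\[
\ell_B(j)=\sum_{C:\ \langle C\rangle\supseteq\langle B\rangle}(2\max C+1-2j),
\]
where $C$ ranges over the blocks. Let $j\in B$ and $\min B'\le j$. Since the partition is noncrossing, the blocks in the sum for $B$ are exactly those with $j\in\langle C\rangle$, and their terms are positive. Any other block in the sum for $B'$ has $\max C<j$, so its term is negative. Hence $\ell_{B'}(j)\le\ell_B(j)$. Equality requires that both sums range over the same blocks, which means $B'=B$.
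\end{proof}

\begin{lem}\label{lem:sim}
Let $H$ be one of the four patterns. A word problem with a drawing of each partition can be transformed into an equivalent instance of $\Signed(H)$, and into an equivalent instance of $\Bounded(H)$ with positive coefficients. If all slopes are negative, the first is an instance of $\Lower(H)$. The running time and all numbers produced are polynomial in $N$ and in the absolute values of the coefficients of the drawings.
\end{lem}

\begin{proof}
We specify a variable by its class, its anchor and a function $h(t)=\alpha-at$ with $a\ne0$. Its coefficient is $a$, and its domain is the half-line from the anchor along which $h$ decreases. Alongside the variables we define \emph{prices} $p_\tau(t)$, which serve as a dual solution. The price of a set of classes at $t$ is the sum of their prices.

Put $o_1=1$, $o_4=2$, and $o_\tau=0$ for the other classes. For a position $j$, call $3j$ its \emph{main value} and $3j+o_\tau$ its \emph{reading value} for $\tau$. For a block $B$ of class $\tau$ let $f_B(t)=3\ell_B((t-o_\tau)/3)$. This function has integer coefficients and the same slope as $\ell_B$. Let $G$ be the least integer with $|f_B(t)|<G$ for all blocks $B$ and all $t\in[0,3N+2]$. Put $Z=3N+2+40G$.

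\para{Block variables.} For a block $B$ of class $\tau$, put $h_B=f_B+G$ if $\tau$ is a relay, and $h_B=f_B+10\beta_\tau G$ otherwise. Create as many variables of class $\tau$ with function $h_B$ as the demand of $B$. Anchor them at the reading value of the finite end of $R_B$. For $j\in B$ set $p_\tau(3j+o_\tau)=h_B(3j+o_\tau)$. For a relay these prices lie in $(0,2G)$.

\para{Relay variables.} At a main value $3j$ only the prices of the relays are still undefined. We choose them so that
\[
\text{price}(\lambda)-\text{price}(\lO)=[\lambda\in\Lambda_j]-[\lO\in\Lambda_j]\qquad(\lambda=\lU,\lV),
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. By (F1), the left side for $\lU$ involves $p_1(3j)$ with coefficient $\pm1$ and does not involve $p_4(3j)$. For $\lV$ the roles of the relays are exchanged. So the equations determine both prices. If both prices were $10G$, the left sides would be less than $3G$ in absolute value, by (F3) and because at most three classes are not relays. Hence the chosen prices lie in $[7G,13G]$. The letters of greatest price at $3j$ are now exactly those in $\Lambda_j$.

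For each relay $\tau$ and position $j$, create one variable of class $\tau$ with anchor $3j$, whose function agrees with $p_\tau$ at $3j$ and at $3j+o_\tau$. This function falls by more than $2G$ per step, so it is negative beyond $3j+o_\tau$.

\para{Pinned variables.} Let $t\in[-Z,Z]$ not be a main value. Put $F(t)=F_\tau$ if $t$ is a reading value for a relay $\tau$, and $F(t)=\lO$ otherwise. For each $\sigma\in F(t)$, set $p_\sigma(t)=200G$ and create a variable of class $\sigma$ with anchor $t$, coefficient $200G+1$ and $h(t)=200G$.

All prices still undefined are set to $40G$ inside $[-Z,Z]$ and to $0$ outside. Thus all prices inside $[-Z,Z]$ are positive. Letters have at most three elements. So, by (F2), at a value $t\in[-Z,Z]$ that is not a main value, the unique letter of greatest price is the one containing $F(t)$.

\para{Tight values.} On their domains, the functions of block and relay variables are less than $40G$, and they are negative outside $[-Z,Z]$. At main values, the functions of the block variables of a relay are less than $2G$. Together with \eqref{eq:draw}, this shows that every variable of a class $\tau$ satisfies $h(t)\le p_\tau(t)$ on its domain. Equality holds exactly at the following \emph{tight} values:
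\begin{itemize}
\item for a variable of block $B$, the values $3j+o_\tau$ with $j\in B$;
\item for the relay variable of position $j$, the values $3j$ and $3j+o_\tau$;
\item for a pinned variable, its anchor.
\end{itemize}

Let $x_i$ have class $\tau(i)$ and function $h_i(t)=\alpha_i-a_it$. Let $\pi(t)$ be the greatest price of a letter at $t$, and put $c=\sum_i\alpha_i-\sum_t\pi(t)$. In an admissible tuple $\dd$, the variables with a common value belong to distinct, pairwise nonadjacent classes. Therefore
\[
\sum_i\alpha_i-e[\dd]=\sum_ih_i(d_i)\le\sum_ip_{\tau(i)}(d_i)\le\sum_t\pi(t).
\]
So $e[\dd]\le c$ holds if and only if
\begin{enumerate}
\item[($*$)] every variable takes a tight value, and for every $t\in[-Z,Z]$ the classes using $t$ form a letter of greatest price.
\end{enumerate}

\para{Equivalence.} Assume ($*$), and let $\lambda_j\in\Lambda_j$ be the letter that uses $3j$. We claim that $\tau\in\lambda_j$ exactly when a variable of the block of $\tau$ containing $j$ takes the value $3j+o_\tau$. If $\tau$ is not a relay, this follows from the list of tight values. If $\tau$ is a relay, then $\tau\in\lambda_j$ exactly when its relay variable of position $j$ takes $3j$ rather than $3j+o_\tau$. Since the value $3j+o_\tau$ is used by the letter $F_\tau\cup\{\tau\}$, this happens exactly when a variable of that block takes it. By the claim, the word meets all demands.

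Conversely, take a solution of the word problem. Give the variables of each block $B$ of class $\tau$ the values $3j+o_\tau$ with $j\in B$ and $\tau\in\lambda_j$. Give the relay variable of class $\tau$ and position $j$ the value $3j$ if $\tau\in\lambda_j$, and $3j+o_\tau$ otherwise. Leave the pinned variables at their anchors. This tuple is admissible and satisfies ($*$).

The coefficients and $c$ are multiples of $1/2$, and doubling them gives the instance of $\Signed(H)$. Only blocks with positive slope produce negative coefficients.

\para{Finite domains.} By ($*$), cutting all domains to $[-Z,Z]$ does not change the answer. Moreover, the answer is negative unless $\sum_i\beta_{\tau(i)}=(2Z+1)\beta^*$, so we may assume this equality. No independent set weighs more than $\beta^*$. Hence, in every admissible tuple of the cut instance, the classes using each value weigh exactly $\beta^*$, and
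\[
\sum_i\beta_{\tau(i)}d_i=\beta^*\sum_{t=-Z}^Zt=0.
\]
Adding $(1+\max_j|a_j|)\beta_{\tau(i)}$ to each $a_i$ thus makes all coefficients positive without changing $e[\dd]$.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:hard}
$\Lower(H)$ is strongly NP-hard when $H$ is $P_4$, the wheel or the dart. The problems $\Signed(P_3)$ and $\Bounded(P_3)$ are strongly NP-hard, the latter even with positive coefficients.
\end{thm}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{Sch,GJ}. We are given Boolean variables $v_1,\dots,v_\nu$ and a list of triples of them, and must make exactly one variable of each triple true.

Consider the following row of $6\nu$ \emph{cells}, which form $3\nu$ consecutive \emph{pairs}:
\[
v_1\,\bar v_1\ \dots\ v_\nu\,\bar v_\nu\qquad \bar v'_1\,v'_1\ \dots\ \bar v'_\nu\,v'_\nu\qquad v''_1\,\bar v''_1\ \dots\ v''_\nu\,\bar v''_\nu.
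\]
A \emph{filling} puts one $0$ and one $1$ in each pair. A \emph{test} is a set of cells, and a filling passes it if exactly one of these cells holds $1$. We take the tests $\{v_i,\bar v'_i\}$ and $\{\bar v'_i,v''_i\}$ for each $i$, which make the three copies agree. We also take the test $\{v_i,v'_j,v''_k\}$ for each triple $(v_i,v_j,v_k)$. Some filling passes all these tests $X_1,\dots,X_\mu$ exactly when the formula has a solution.

The word problem has $2\mu$ consecutive \emph{rounds}, each with one position per cell, so $N=12\nu\mu$. Odd rounds list the cells in the above order and even rounds in reverse order. For $1\le r<2\mu$, the positions of a cell in rounds $r$ and $r+1$ form a block. It belongs to class $1$ if $r$ is odd, and to class $2$ if $r$ is even. The pairs of the first and the last round are the remaining blocks of class $2$. Both partitions are noncrossing. Using (F1), we demand exactly one $\lU$ in each of these blocks.

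A word meets these demands if and only if, for some filling, $\lU$ occurs exactly at the cells holding $0$ in odd rounds and exactly at the cells holding $1$ in even rounds. It remains to carry out test $X_r$ in round $2r-1$. We identify $X_r$ with its set of positions in that round.

\para{The patterns with three letters.} The positions in the sets $X_r$ allow $\lU$ and $\lV$. All others allow $\lU$ and $\lO$. For every class other than $1$ and $2$, the blocks are the rounds. Their demands are those obtained when each round contains $3\nu$ letters $\lU$, each odd round contains one $\lV$, and all remaining letters are $\lO$. A filling that passes all tests gives exactly these counts. Conversely, class $4$ watches $\lV$, so a solution has one $\lV$ in round $2r-1$. This means that its filling passes $X_r$. All partitions are noncrossing, and Lemmas \ref{lem:draw} and \ref{lem:sim} complete the reduction.

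\para{The pattern $P_3$.} Every position allows $\lU$ and $\lO$. Let $\bar X_r$ consist of the other positions of the pairs that meet $X_r$. The blocks of class $3$ are the sets $X_r$ with demand $1$, the sets $\bar X_r$ with demand $|X_r|-1$, and all remaining pairs of all rounds with demand $1$. Class $3$ counts the letters $\lO$, so these demands say exactly that all tests are passed. By Lemmas \ref{lem:draw} and \ref{lem:sim}, we need only a drawing of this partition with polynomially bounded coefficients.

Because the middle pairs of the row are reversed, $X_r\cup\bar X_r$ consists, from left to right, of four runs, belonging to $X_r$, $\bar X_r$, $X_r$ and $\bar X_r$. Choose an odd integer $\theta_r$ such that $\theta_r/2$ lies between the second and the third run. Put
\[
\ell_{X_r}(j)=2j-\theta_r,\qquad \ell_{\bar X_r}(j)=\theta_r-2j,\qquad \ell_{\{i,i+1\}}(j)=2N-4N(j-i-1),
\]
where the last formula is for the remaining pairs.

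The function of a remaining pair is at least $2N$ on that pair and at most $-2N$ on the rest of its range. The other functions have absolute value less than $2N$ on $[1,N]$. So \eqref{eq:draw} holds whenever one of the two blocks is a remaining pair. It holds between $X_r$ and $\bar X_r$ because the first run is outside the range of $\bar X_r$, the fourth is outside the range of $X_r$, and on the two middle runs the required function is the positive one.

Finally, both functions of test $r$ exceed $-12\nu$ in round $2r-1$. The function of a block of another test is less than $-12\nu$ wherever its range meets this round, because a whole even round lies between the two tests. This proves \eqref{eq:draw}.
\end{proof}

These four patterns are the only obstructions.

\begin{thm}\label{thm:main}
Let $H$ be a pattern.
\begin{enumerate}
\item[(a)] $\Lower(H)$ is solvable in polynomial time if every component of $H$ is a single vertex or a complete bipartite graph. Otherwise it is strongly NP-complete.
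\item[(b)] $\Signed(H)$ and $\Bounded(H)$ are solvable in polynomial time if $H$ has no edges. Otherwise both are strongly NP-complete, the latter even with positive coefficients.
\end{enumerate}
\end{thm}

\begin{proof}
All three problems are in NP by Lemma~\ref{lem:norm}. Hardness passes from an induced subgraph to $H$, since classes may be empty.

(b) If $H$ has no edges, each class gives an independent minimum-cost assignment problem, which has polynomial size after normalization. If $H$ has an edge, its ends are not twins, so $H$ contains an induced $P_3$ and Theorem~\ref{thm:hard} applies.

(a) The polynomial case is Theorem~\ref{thm:exact}. Otherwise take a component with at least two vertices that is not complete bipartite. By Theorem~\ref{thm:hard}, it suffices to find an induced wheel or dart in it, assuming that it has no induced $P_4$.

By Seinsche's theorem \cite{Sei}, a graph with at least two vertices and no induced $P_4$ is disconnected or has a disconnected complement. So the complement of our component has components $W_1,\dots,W_s$ with $s\ge2$, and $H$ contains all edges between different parts $W_i$. At most one part is a single vertex, since two such vertices would be twins. Every other part contains two nonadjacent vertices. If $s\ge3$, nonadjacent pairs from two parts and a vertex of a third part induce the wheel.

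If $s=2$, some part, say $W_1$, contains an edge. The complement of $H[W_1]$ is connected, so $H[W_1]$ is disconnected. The component of $H[W_1]$ containing that edge is not a clique, since its vertices would then be twins. Hence it contains an induced $P_3$. This path, a vertex from another component of $H[W_1]$ and a vertex of $W_2$ induce the dart.
\end{proof}

In the hard instances the gain is a polynomially bounded integer. For the hard patterns, the running time in Theorem~\ref{thm:ptas} therefore cannot be made polynomial in both the input size and $1/\varepsilon$ unless $\mathrm{P}=\mathrm{NP}$.

\section{Related work}\label{sec:related}

For one \ad{} constraint and a linear inequality, R\'egin \cite{Reg} obtains hyper-arc consistency by minimum-cost flows. Beldiceanu et al.\ \cite{BCPR} obtain bound consistency in $O(n\log n)$ time when all coefficients are $1$. Bankovi\'c \cite{Ban} allows arbitrary coefficients and overlaps in the same time, without a guarantee of exactness. The relaxation with one bound per variable and the greedy rule that we use come from that paper.

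Without a linear constraint, Kutz et al.\ \cite{KEKM} prove that two overlapping \ad{} constraints are NP-hard for arbitrary domains. Bessiere et al.\ \cite{BKNQW} show that they are polynomial for interval domains. Theorem~\ref{thm:exact} shows that this tractability survives the addition of an inequality on the sum of all variables. Theorem~\ref{thm:hard} shows that it does not survive arbitrary positive coefficients, unless $\mathrm{P}=\mathrm{NP}$.

In scheduling terms, a variable is a unit task, its value is a time slot, and each \ad{} constraint is a dedicated processor that the task needs. With $m$ constraints, $\Lower$ is the problem $Pm\mid \mathit{fix}_j,r_j,p_j=1\mid\sum w_jC_j$ with integer release dates. The complexity of scheduling on dedicated processors was studied by Hoogeveen et al.\ \cite{HVV}. Brucker and Kr\"amer \cite{BK} gave polynomial algorithms for several problems with unit tasks and fixed $m$, including weighted completion time without release dates. We know of no earlier classification of the problem with both weights and release dates for a fixed $m\ge2$. By Theorem~\ref{thm:main}, it is polynomial for $m=2$. It is strongly NP-hard for $m=3$, as the three edges of $P_4$ are three constraints, and for $m=2$ with deadlines.

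Fishkin et al.\ \cite{FJP} give an approximation scheme for weighted completion time on a fixed number of dedicated processors. Its error is relative to $\opt(e)$ and can exceed the whole gain. Theorem~\ref{thm:ptas} approximates weighted waiting time, and hence also weighted flow time, of unit tasks. Geometric rounding followed by dynamic programming is a standard approach to weighted flow time \cite{CK}, and an approximation scheme is known for preemptive jobs on one machine \cite{ARW}. Those results do not involve overlapping conflicts. The step that makes our scheme polynomial is the compression of states in Lemma~\ref{lem:trace}.

Several of our tools are borrowed. The use of prefix counts and Hall's conditions in a totally unimodular program, followed by a greedy assignment, follows D\"urr and Hurand \cite{DH}. They apply it to the tall and small tasks of Baptiste and Schieber \cite{BS}, and our constraints \eqref{lp:y} and \eqref{lp:hall} are of that kind. We add the level unknowns \eqref{lp:z}, which carry the coefficients. Formula \eqref{eq:IQ} is the solution of Lindley's queueing recursion \cite{Lin}, and related discrete convexity properties of queue lengths go back to Hajek \cite{Haj}. The back-and-forth rounds in Theorem~\ref{thm:hard} adapt the classical simulation of a tape by two stacks.

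\section{Conclusions}

We have classified, for every pattern of overlapping \ad{} constraints, the complexity of minimizing a linear expression over half-lines and over intervals. Once two constraints overlap in the pattern $P_3$, keeping both bounds or mixing the signs makes the exact problem NP-hard. This explains two of the simplifications in \cite{Ban}. The third one, cutting the constraints apart, can be avoided when one bound per variable is kept. It can be avoided exactly for complete bipartite patterns and positive coefficients, and with an arbitrarily small relative loss for any fixed number of constraints.

We have not implemented the algorithms, and the exponent of the approximation scheme is too large for direct use in a solver. Our results concern inequalities, so they do not give bound consistency on a linear equality. It remains open whether the exact minimum for two constraints, with positive coefficients and lower bounds only, can be found in nearly linear time.

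\end{document}
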